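# Discontinuous Coupling with Sublogarithmic Gain for Exact Synchronization of Random Heterogeneous Lattices in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign coupling can synchronize non-identical nonlinear systems exactly, but on a periodic $d$-dimensional lattice of $N$ nodes the known gain threshold grows like $N^{1/d}$. We show that an exponentially smaller gain suffices when the vector fields and initial states are drawn independently from a fixed bounded law. For $d\ge3$, a gain of order $(\log N)^{1/d}$ makes all outputs coincide in finite time and forever after, with probability at least $1-1/N$. This order is optimal. The nodes may be chaotic, and only part of the state need be coupled. We assume uniformly locally Lipschitz vector fields, bounded averaged dynamics, contracting uncoupled variables, and a diffusive gain (possibly zero) no larger than the discontinuous one. For laws that are Lipschitz images of a Gaussian, we also give a threshold on every vertex-transitive graph. Examples show that neither the randomness of the initial states nor the homogeneity of the graph can simply be dropped.

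## I. Introduction

Networks of neurons, generators and robots consist of units that are similar but not equal. Under linear diffusive coupling, such units generally reach only approximate synchrony, near a solution of an averaged or *blended* system [3]–[5]. Recent work gives designs of this kind whose complexity is independent of the network size [6]. The gain remains an obstacle: even identical chaotic units require one of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity [7].

Coraggio, DeLellis and di Bernardo [1], building on [2] and on sign-based consensus [8], showed that an additional discontinuous layer makes synchronization exact. Their thresholds are proportional to $1/\lambda_2$ for the diffusive layer and to $1/\delta_G$ for the discontinuous one, where $\delta_G$ is the *minimum density* of the graph. On a lattice these scale as $N^{2/d}$ and $N^{1/d}$. This leaves open whether exact synchronization is affordable in large networks with only local links.

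Static results suggest that it may be. The gain needed to balance a fixed mismatch between nodes is a cut norm [9]. For independent mismatches on a lattice, this norm is far below its worst case, as is known from grid matching [10]–[12]. However, this does not show that synchrony is *reached* from scattered initial states. During the transient the states become dependent, and unstable dynamics can amplify any imbalance between distant regions.

The goal of this paper is to control that transient. Under Assumption 1 below, we prove the following.

- On periodic lattices with $d\ge3$, a gain of order $(\log N)^{1/d}$ suffices for every law, provided the diffusive gain is no larger (Theorem 9). The order is optimal (Proposition 13).
- For *regular* laws (Definition 2), an explicit function of the volume growth is a sufficient gain on every vertex-transitive graph (Theorem 10).
- For regular laws and full-state coupling, the mean cut norm of random signs replaces $1/\delta_G$, up to a logarithm. This holds on vertex-transitive graphs, and on all connected graphs if the law has an odd symmetry (Theorem 12).

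Unlike those of [1], these results concern typical initial states rather than all of them. We know of no earlier result that synchronizes general unstable nonlinear nodes exactly, from scattered states, with a gain of smaller order than $1/\delta_G$.

The proof rests on two facts. The largest synchronization error decreases quickly if its averages over balls are small. Those averages stay small because the flow is Lipschitz in the random data, uniformly in the gains. Treating a Lipschitz function of disorder like an independent sum is an idea from the random field Ising model [13]. We also use the averaging argument of [14], [15], and a cutoff estimate in the spirit of [16].

## II. Problem description and preliminaries

We consider $N\ge3$ systems with states $x_i=(y_i,z_i)\in\mathbb R^m\times\mathbb R^{n-m}$ and vector fields $F_i=(f_i,g_i)$:
$$\dot y_i=f_i(y_i,z_i)+u_i,\qquad \dot z_i=g_i(y_i,z_i).\tag{1}$$
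Only the outputs $y_i$ are exchanged. The case $m=n$, studied in [1], is *full-state coupling*.

*Control objective.* The network is *synchronized from time $t_1$* if $y_1(t)=\dots=y_N(t)$ for all $t\ge t_1$.

*Control design.* On a connected undirected graph $G$, with $c\ge0$ and $\kappa>0$, let
$$u_i=\sum_{j\sim i}q_{ij},\qquad q_{ij}=c\,(y_j-y_i)+\kappa\,\mathrm{sign}(y_j-y_i).\tag{2}$$
This is the protocol of [1] with one graph for both layers and identity inner coupling. Signs act componentwise. Solutions are meant in Filippov's sense: the sign of zero may be any number in $[-1,1]$, subject to $q_{ij}=-q_{ji}$. The coupling is minus the subdifferential of a convex function, so solutions exist locally and are unique when the $F_i$ are locally Lipschitz.

Since the $u_i$ sum to zero, a synchronized solution with common output $s$ obeys the blended dynamics [5]
$$\dot s=\frac1N\sum_i f_i(s,z_i),\qquad \dot z_i=g_i(s,z_i).\tag{3}$$

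*Preliminary definitions and lemmas.* We write $|\cdot|$ for the maximum norm and use a superscript $h$ for components. For an array $\phi=(\phi_i)$, its average over the nodes is $\tilde\phi$, and $\phi^\circ=\phi-\tilde\phi$. The norm $\|\phi\|_p$ runs over all entries. The synchronization error is $e=y^\circ$.

**Assumption 1.** The data $\omega_i=(F_i,x_i(0))$ are independent and identically distributed (i.i.d.). There are a set $\mathcal F$ of vector fields containing the $F_i$ and constants $\rho,\mu>0$, $\rho_1\ge\rho+1$, such that:

- (a) $|x_i(0)|\le\rho$, and on each bounded set the members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz;
- (b) for any number of members of $\mathcal F$, solutions of (3) that start with $|(s,z_i)|\le\rho+1$ for all $i$ satisfy $|s(t)|\le\rho_1$ at all later times;
- (c) $(z-z')^{\mathsf T}[g(y,z)-g(y,z')]\le-\mu\|z-z'\|_2^2$ for all $(f,g)\in\mathcal F$ and all $y,z,z'$.

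Condition (c) is empty for full-state coupling. Condition (b) follows from a form of semipassivity. Suppose that $W=W_1(y)+W_2(z)$ is $C^1$ and radially unbounded, with $W_1,W_2\ge0$, and that
$$\nabla W^{\mathsf T}F\le\alpha-\beta W\quad\text{for all }F\in\mathcal F,\tag{4}$$
for some $\alpha,\beta>0$. Then the average of $W(s,z_i)$ stays bounded along (3), which gives (b).

By (c), we can fix a cube $K\supset\{|x|\le\rho_1\}$ that contains $(s(t),\zeta(t))$ whenever $|s|\le\rho_1$, $\dot\zeta=g(s,\zeta)$ and $|\zeta(0)|\le\rho+1$. Let $\Lambda\ge1$ be a bound and a Lipschitz constant for $\mathcal F$ on $K$. Set
$$t_0=1/\Lambda,\qquad \Delta\big((F,x),(F',x')\big)=\sup_K|F-F'|+|x-x'|.$$
Constants $C$ depend only on the law of $\omega_i$ and the quantities in Assumption 1, and on $d$ for lattices. They never depend on $N$, $c$ or $\kappa$.

**Definition 2.** The law is *regular* if $\omega_i$ is a $\Delta$-Lipschitz function of a standard Gaussian vector.

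For example, parameters and initial states that are uniform on boxes give a regular law if $F$ is Lipschitz in the parameters.

**Definition 3.** Let $\partial S$ be the set of edges leaving a nonempty proper set of nodes $S$. The *cut norm* is
$$\|\phi\|_*=\max_{h,S}\frac{\big|\sum_{i\in S}(\phi_i^h-\tilde\phi^h)\big|}{|\partial S|}.$$

The minimum density is $\delta_G=\frac N2\min_S\frac{|\partial S|}{|S|(N-|S|)}$ [2], so
$$\max_{\|\phi\|_\infty\le1}\|\phi\|_*=1/\delta_G.\tag{5}$$
If $\|\phi\|_*\le\kappa$, the max-flow min-cut theorem gives $q_{ij}=-q_{ji}$ with $|q_{ij}|\le\kappa$ and $\phi_i^\circ+\sum_{j\sim i}q_{ij}=0$ [9, Props. 1 and 3]. Hence:

**(S)** A solution of (3) along which $\|(f_i(s,z_i))_i\|_*\le\kappa$ is also a solution of (1)–(2).

We use two concentration inequalities [17]. Each of the following events has probability at most $2\exp(-u)$:

- $|X-\mathbb EX|>\lambda\sqrt{2u}$, if $X$ is a $\lambda$-Lipschitz function of a standard Gaussian vector;
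- $|X-\mathbb EX|>\lambda\sqrt{Ju/2}$, if $X$ is a function of $J$ independent variables and changing one of them changes $X$ by at most $\lambda$ (McDiarmid).

**Lemma 4.** *For $t\le t_0$ we have $|x_i(t)|\le\rho+1$. Solutions $x,x'$ with data $\omega,\omega'$, on the same graph and with the same gains, satisfy*
$$\|x(t)-x'(t)\|_p\le C\,\|(\Delta(\omega_i,\omega_i'))_i\|_p,\qquad p=1,2,\quad t\le t_0.$$

*Proof.* The coupling pushes an extreme component inward, so $\|x\|_\infty$ grows at rate at most $\Lambda$.

Let $w=x-x'$. Since $q_{ij}^h$ is monotone in $y_j^h-y_i^h$, every nondecreasing $\psi$ satisfies
$$(q_{ij}^h-q_{ij}'^h)\big(\psi(w_i^h)-\psi(w_j^h)\big)\le0.\tag{6}$$
Multiply the equation for $w_i^h$ by $\psi(w_i^h)$ and sum over $i,h$, taking $\psi$ to be the sign for $p=1$ and the identity for $p=2$. The coupling contributes the sum of (6) over the edges, and Gronwall's inequality finishes the proof. ∎

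Now let $G$ be vertex-transitive, with diameter $D$. Let $v(r)$ be the number of nodes in a ball of radius $r$, and let $A_r$ be the matrix that averages over such balls. It is symmetric and doubly stochastic. Define
$$P_0=I,\quad P_{k+1}=A_{2^k}P_k,\qquad v_0=1,\quad v_k=v(2^{k-1}).$$
The entries of $P_k$ are at most $1/v_k$. Let $k_*$ be the least $k$ with $2^{k-1}\ge D$, so that $P_{k_*}\phi^\circ=0$.

**Lemma 5.** *On a vertex-transitive graph,*
$$\|1_S-P_k1_S\|_1\le2(2^k-1)|\partial S|,\qquad \|\phi\|_*\le2\sum_{k<k_*}2^k\|P_k\phi^\circ\|_\infty .$$

*Proof.* Join each ordered pair of nodes at distance at most $r$ by a uniformly chosen shortest path. The total length of these paths is at most $Nv(r)r$. The expected number of paths through an edge is constant on each edge orbit, and every orbit has at least $N/2$ edges. Each edge therefore carries at most $2rv(r)$ paths on average. A pair separated by $S$ uses an edge of $\partial S$, so
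$$\|1_S-A_r1_S\|_1\le2r|\partial S|.$$
The first claim follows from $I-P_{k+1}=(I-A_{2^k})+A_{2^k}(I-P_k)$.

By symmetry of $A_r$, the same bound gives $\|(I-A_r)\phi\|_*\le2r\|\phi\|_\infty$. The second claim then follows from $\phi^\circ=\sum_{k<k_*}(I-A_{2^k})P_k\phi^\circ$. ∎

## III. Boundedness of local averages

In this section we show that, for a short time, local averages behave almost as if the nodes were still independent. Lemmas 17 and 18 in the Appendix are used along the way.

An *observable* is a real function $\Psi(F,x)$, defined for $F\in\mathcal F$ and $|x|\le\rho+1$, that is bounded by $C$ and is $C$-Lipschitz for $\Delta$. We write $\Psi(t)=(\Psi(F_i,x_i(t)))_i$.

One family of observables describes the mismatch after synchronization. Take $T\ge0$ and a path $s:[0,T]\to\mathbb R^m$ with $|s|\le\rho_1$, $|\dot s|\le\Lambda$ and $\dot s$ Lipschitz with constant $\Lambda^2$. Put
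$$\Psi(F,x)=f^h(s(T),\zeta(T)),\qquad \dot\zeta=g(s,\zeta),\quad\zeta(0)=z.$$
Let $\mathcal H$ be the set of all these functions. For $m=n$ it consists of the functions $f^h(s)$ with $|s|\le\rho_1$.

Finally, let $\nu_k=\log N$ if $m=n$, and $\nu_k=\log N+v_k^{1/4}$ if $m<n$. Set $\varepsilon_k=\sqrt{\nu_k/v_k}$.

**Proposition 6.** *Let $G$ be vertex-transitive and $0<t_1\le t_0$. With $C$ large enough, define $a_k$ in either of the following cases.*

*(R) The law is regular, and $a_k=C\min\{1,\varepsilon_k\}$.*

*(L) $G$ is the periodic lattice $\mathbb Z_L^d$ and $c\le\kappa$. Here $a_0=C$ and, with $r_k=2^{k-1}$ and any numbers $B_k\ge1$,*
$$a_k=C\min\Big\{1,\ \frac{\kappa t_1}{r_k\sqrt{B_k}}+B_k^{d/2}\varepsilon_k\Big\}.$$

*Let $\Sigma=\sum_{k<k_*}2^ka_k$. With probability at least $1-1/N$, all of the following hold:*

- *(i) on a subset of $[0,t_1]$ of measure at least $t_1/2$, we have $\|P_ke(t)\|_\infty\le a_k$ for all $k<k_*$;*
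- *(ii) $\|(f_i(s,z_i(t)))_i\|_*\le2\Sigma$ for all $t\le t_1$ and $|s|\le\rho+1$;*
- *(iii) $\|\Psi(t_1)\|_*\le2\Sigma$ for all $\Psi\in\mathcal H$.*

*Proof.* Observables are bounded, so we need only consider scales with $\varepsilon_k<1$. Fix such a $k$, an observable $\Psi$ and a time $t\le t_1$. By transitivity, the entries of $\Psi(t)$ have a common mean $\bar\Psi$.

In case (R), an entry of $P_k\Psi(t)^\circ$ has the form $\phi^{\mathsf T}\Psi(t)$, with $\sum_i\phi_i=0$ and $\|\phi\|_2^2\le1/v_k$. It has mean zero. By Lemma 4 it is a $Cv_k^{-1/2}$-Lipschitz function of the underlying Gaussian vectors. Hence, except with probability $2N\exp(-u)$,
$$\|P_k\Psi(t)^\circ\|_\infty\le C\sqrt{u/v_k}.\tag{7}$$

In case (L), put $r=r_k$ and $R=B_kr$. Since $r<D$, the volume $v_k$ is comparable to $r^d$. The matrices $A_r$ commute, so
$$\|P_k\Psi(t)^\circ\|_\infty\le2\|A_r\Psi(t)-\bar\Psi\|_\infty.$$
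Let $X$ be the entry of $A_r\Psi(t)$ at a node $o$. Let $X'$ be its conditional expectation given the data within distance $2R$ of $o$. Lemma 17 gives $|X-X'|\le C\kappa t/\sqrt{rR}$.

The variable $X'$ depends on at most $CR^d$ independent data. By Lemma 4 with $p=1$, changing one of them changes $X'$ by at most $C/v_k$. McDiarmid's inequality then gives, except with probability $2N\exp(-u)$,
$$\|P_k\Psi(t)^\circ\|_\infty\le\frac{C\kappa t_1}{r_k\sqrt{B_k}}+CB_k^{d/2}\sqrt{u/v_k}.\tag{8}$$

Take $u=C'\nu_k$ with $C'$ a large constant, so that the right-hand side of (7) or (8) has the order required for $a_k$.

For (i), apply these bounds to the observables $y^h$. By Fubini's theorem, the set of times at which some bound fails has expected measure at most $t_1N^{-4}$. Markov's inequality gives (i) except with probability $2N^{-4}$.

For (ii), apply them to the observables $f^h(s,z)$, with $(s,t)$ on a grid of mesh $1/N$. Each $z_i$ is $\Lambda$-Lipschitz in time, so the discretization error is at most $C/N\le C\varepsilon_k$.

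For (iii), apply them to a $C\varepsilon_k$-net of $\mathcal H$. For $m=n$, a net of size $CN^m$ suffices. For $m<n$ we have $\varepsilon_k\ge v_k^{-3/8}$, and Lemma 18 gives a net of size at most $\exp(Cv_k^{1/4})$.

In (ii) and (iii), at most $\exp(C\nu_k)$ tests are needed at scale $k$, and there are at most $N$ scales. For $C'$ large, the total failure probability is below $1/N$. Lemma 5 converts the bounds at all scales into the bounds on the cut norm. ∎

## IV. Finite-time convergence of random heterogeneous networks

Before the main results we give two deterministic lemmas. Let $M(t)=\|e(t)\|_\infty$ and $Y(t)=\exp(-2\Lambda t)M(t)$. When $M(t)>0$, choose a component $h$ and a sign for which the set $S(t)=\{i:\pm e_i^h(t)=M(t)\}$ is nonempty. It is a proper subset, because $e$ has average zero.

**Lemma 7.** *On any connected graph, suppose that $\|(f_i(\tilde y,z_i))_i\|_*\le\kappa/2$ throughout $[0,t_1]$, where $t_1\le t_0$. Then $Y$ is nonincreasing on this interval, and almost everywhere on $\{Y>0\}$,*
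$$\dot Y\le-\frac{\kappa}{16}\,\frac{|\partial S|}{|S|}.$$

*Proof.* Consider a time at which the equations hold and $M$ and $e$ are differentiable. Assume that the sign is $+$; the other case is symmetric. For $i\in S$, the nonnegative function $M-e_i^h$ vanishes at this time, so $\dot e_i^h=\dot M$.

Sum over $S$. Edges inside $S$ cancel, and each edge of $\partial S$ contributes at most $-\kappa$. Replacing $f_j(y_j,z_j)$ by $f_j(\tilde y,z_j)$ costs at most $\Lambda M$ for each $j$. Hence
$$|S|\dot M\le2\Lambda M|S|+\tfrac\kappa2|\partial S|-\kappa|\partial S|.$$
The claim follows since $\exp(-2\Lambda t)\ge1/8$. ∎

**Lemma 8.** *If conclusions (i)–(iii) of Proposition 6 hold and $\kappa t_1\ge600\Sigma$, the network is synchronized from time $t_1$.*

*Proof.* Since $t_1\le1$, we have $2\Sigma\le\kappa/2$. By (ii), Lemma 7 applies.

Consider a time as in (i) with $Y>0$. Put $a_{k_*}=0$, and let $k$ be the least index with $a_k\le Y/2$. We have $k\ge1$, since $Y\le M\le a_0$. From $\pm e^h\ge M(2\cdot1_S-1)$ and $\|P_ke\|_\infty\le M/2$ we obtain $P_k1_S\le3/4$ at every node. Lemma 5 gives
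$$\frac{|S|}{4}\le2(2^k-1)|\partial S|\le2|\partial S|\sum_{j<k_*}2^j\,1_{\{Y<2a_j\}}.$$

Now consider
$$V=\sum_{j<k_*}2^j\min\{Y,2a_j\}.$$
This function is nonincreasing and at most $2\Sigma$. By Lemma 7 and the last inequality, $\dot V\le-\kappa/128$ at almost every time in (i) with $Y>0$. Since $\kappa t_1/256>2\Sigma$, it follows that $e(t_1)=0$.

Continue from time $t_1$ with the solution of (3). By Assumption 1 it stays in $K$, so $|\dot s|\le\Lambda$ and $\dot s$ is $\Lambda^2$-Lipschitz. For every $t\ge t_1$, the array $(f_i^h(s(t),z_i(t)))_i$ therefore equals $\Psi(t_1)$ for some $\Psi\in\mathcal H$. The bound (iii) is uniform over $\mathcal H$, so it does not matter that $s$ depends on the data. By (S) and uniqueness, this continuation is the solution of the network. ∎

**Theorem 9 (Lattices).** *Let Assumption 1 hold and let $G=\mathbb Z_L^d$, with $d\ge3$ and $N=L^d$. There is a constant $C$ such that, if*
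$$\kappa\ge C(\log N)^{1/d}\quad\text{and}\quad0\le c\le\kappa,$$
*then with probability at least $1-1/N$ the network is synchronized from time $C(\log N)^{1/d}/\kappa$. From then on it follows the blended dynamics (3).*

*Proof.* Put $\ell=(\log N)^{1/d}$ and $\tau=\kappa t_1$, and use case (L) of Proposition 6. The term $k=0$ and the scales with $r_k\le\ell$ contribute at most $C\ell$ to $\Sigma$.

At the other scales, let $\theta=r_k/\ell>1$ and $B_k=B\theta^{1/24}$, with $B\ge1$ to be chosen. We have
$$\varepsilon_k\le C\big(\theta^{-d/2}+r_k^{-3d/8}\big)\le C\theta^{-3d/8},$$
and therefore
$$2^ka_k\le C\tau B^{-1/2}\theta^{-1/48}+CB^{d/2}\ell\,\theta^{\,1-17d/48}.$$
For $d\ge3$ the last exponent is at most $-1/16$. Summing the geometric series gives
$$\Sigma\le C_1\big(B^{-1/2}\tau+B^{d/2}\ell\big),\tag{9}$$
with $C_1$ independent of $B$ and $\tau$.

Choose $B$ so that $C_1B^{-1/2}\le1/1200$, and then put $\tau=1200\,C_1B^{d/2}\ell$. This gives $\tau\ge600\Sigma$. If $\kappa\ge\Lambda\tau$, then $t_1=\tau/\kappa\le t_0$, and Lemma 8 applies. ∎

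**Theorem 10 (Vertex-transitive graphs).** *Let Assumption 1 hold with a regular law, and let $G$ be vertex-transitive. Define*
$$\gamma=\sum_{r=0}^{D}\min\Big\{1,\sqrt{\frac{\log N}{v(r)}}\Big\}$$
*if $m=n$, and add $\sum_{r=0}^Dv(r)^{-3/8}$ to this sum if $m<n$. There is a constant $C$, independent of $G$, with the following property. For $\kappa\ge C\gamma$ and any $c\ge0$, the network is synchronized from time $C\gamma/\kappa$ with probability at least $1-1/N$.*

*Proof.* Use case (R). The summands of $\gamma$ are nonincreasing in $r$, so grouping them dyadically gives $\Sigma\le C\gamma$. Apply Lemma 8 with $t_1=600\Sigma/\kappa$. ∎

If $v(r)$ is at least a constant times $r^d$ up to the diameter, with $d\ge3$, then $\gamma=O((\log N)^{1/d})$ for both types of coupling. For full-state coupling, $\gamma$ is $O((\log N)^{3/2})$ on the planar lattice and $O(\sqrt{N\log N})$ on the ring.

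**Remark 11 (Random links).** Exact symmetry of the links is not needed. In Theorem 9, multiply each $q_{ij}$ by an edge weight, where the weights are i.i.d. in $[1,2]$ and independent of the nodes. Then the theorem holds with $(\log N)^{1/(d-2)}$ in place of $(\log N)^{1/d}$.

To see this, include in $\omega_i$ the weights of the $d$ forward edges at node $i$. Means still agree, by translation invariance. Property (S) and Lemmas 7, 8 and 17 remain valid. Changing one datum now perturbs a bounded number of equations by at most $C\kappa$, so the last term of (8) gains a factor $1+\tau$. Repeating the proof with $\ell=B'(\log N)^{1/(d-2)}$ gives
$$\Sigma\le C\Big[\ell+B^{-1/2}\tau+B^{d/2}(1+\tau)\big(\ell^{1-d/2}\sqrt{\log N}+\ell^{1-3d/8}\big)\Big].$$
The factor in large parentheses tends to zero as $B'\to\infty$, uniformly in $N$. Choose $B$ large, then $B'$ large, and take $\tau$ to be a large multiple of $\ell$.

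Our last convergence result replaces the worst case in (5) by an average. For an array $\xi$ of independent uniform signs, let
$$b_G=\mathbb E\|\xi\|_*\le\frac1{\delta_G},\qquad \beta_G=b_G\Big(1+\log\frac1{b_G\delta_G}\Big).$$
Call the law *odd* if it is invariant under $(f,x(0))\mapsto(-f(-\,\cdot),-x(0))$.

**Theorem 12 (General graphs).** *Let Assumption 1 hold with $m=n$ and a regular law. Suppose that $G$ is vertex-transitive, or that $G$ is any connected graph and the law is odd. Let $0<\eta<1$, $c\ge0$ and $\kappa\ge C\beta_G/\eta$. Then the network is synchronized from time $C\beta_G/(\eta\kappa)$ with probability at least $1-\eta$.*

*Proof.* Under either symmetry, $\mathbb Ee(t)=0$. Let $Z=\sup_{s\in K}\|(f_i(s))_i\|_*$. By Lemma 19 and Markov's inequality, the following holds with probability at least $1-\eta$, for a constant $B=C/\eta\ge1$ and any fixed $t_1\le t_0$. We have $Z\le Bb_G$, and $\|e(t)\|_*\le Bb_G$ on at least half of $[0,t_1]$.

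Since $\kappa\ge2Bb_G$, Lemma 7 applies. By the definition of $S$, we have $M|S|\le\|e\|_*|\partial S|$, and (5) gives $\|e\|_*\le M/\delta_G$. On the above half of the interval, therefore,
$$\dot Y\le-\frac\kappa{16}\max\Big\{\frac{Y}{Bb_G},\delta_G\Big\}\quad\text{while }Y>0.$$
As $Y(0)\le2\rho$, we obtain $Y(t_1)=0$ provided that
$$\frac{t_1}{2}>\frac{16}{\kappa}\int_0^{2\rho}\min\Big\{\frac{Bb_G}{y},\frac1{\delta_G}\Big\}\,dy.$$
The integral is at most $CB\beta_G$, so we may take $t_1=C\beta_G/(\eta\kappa)\le t_0$. Since $Z\le\kappa$, property (S) keeps the network synchronized. ∎

## V. Optimality of the gains

We now show that a smaller gain rules out even asymptotic synchronization, except near states where all the vector fields coincide.

**Proposition 13.** *Let Assumption 1 hold with $m=n$.*

*(i) On any connected graph, if $e(t)\to0$ and $s$ is a limit point of $\tilde y(t)$ as $t\to\infty$, then $\kappa\ge\|(f_i(s))_i\|_*$.*

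*(ii) Let $G=\mathbb Z_L^d$, and let $K_0$ be a compact set at each point of which $f_1(s)$ is not almost surely constant. There is $c_0>0$ such that, with probability tending to one as $L\to\infty$,*
$$\inf_{s\in K_0}\|(f_i(s))_i\|_*>c_0(\log N)^{1/d}.$$

*Proof.* (i) Suppose the inequality fails. Then for some $h$ and $S$, the derivative of $\sum_{i\in S}e_i^h$ exceeds a positive constant whenever all states lie in a small neighbourhood of $s$. The average $\tilde y$ has bounded speed there. So this occurs on arbitrarily late intervals of a fixed length, which contradicts $e\to0$.

(ii) By nondegeneracy and the uniform Lipschitz bound, each point of $K_0$ has a neighbourhood $U$ with the following property. For some $h$, some $\alpha$ and some $\beta,p>0$, each of the events
$$\inf_Uf_1^h\ge\alpha+\beta,\qquad \sup_Uf_1^h\le\alpha-\beta$$
has probability at least $p$.

Let $\ell$ be the largest integer with $p^{2\ell^d}\ge N^{-1/2}$. It is of order $(\log N)^{1/d}$. Place at least $N/(C\ell^d)$ disjoint pairs of cubes of side $\ell$ in the lattice. With probability tending to one, some pair has the first event at every node of one cube and the second at every node of the other.

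For $s\in U$, the sums of $f_i^h(s)$ over these two cubes differ by at least $2\beta\ell^d$. Each cube has $2d\ell^{d-1}$ boundary edges, so $\|(f_i(s))_i\|_*\ge\beta\ell/(2d)$. Finitely many neighbourhoods cover $K_0$. ∎

Suppose that the mismatch is nondegenerate throughout $K$, and take $K_0=K$. For $d\ge3$, Theorem 9 and Proposition 13 then show that the largest lattice that a gain $\kappa$ synchronizes with high probability has $\exp(\Theta(\kappa^d))$ nodes. The conditions of [1] certify only $O(\kappa^d)$ nodes.

Theorem 12 is also optimal up to its logarithm. Let $f_i=f+\vartheta_i$ with $\vartheta_i$ uniform on $[-1,1]^n$. By (i), a bounded synchronizing solution requires $\kappa\ge\|\vartheta\|_*$. Jensen's inequality gives $\mathbb E\|\vartheta\|_*\ge b_G/2$.

## VI. Examples

**Example 14 (Lorenz systems coupled through one variable).** Consider
$$\dot y_i=\sigma_i(z_i^1-y_i)+u_i,\qquad \dot z_i^1=r_iy_i-z_i^1-y_iz_i^2,\qquad \dot z_i^2=y_iz_i^1-b_iz_i^2 .$$
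Let the parameters and bounded initial states be i.i.d. across nodes, with $\sigma_i\in[9,11]$, $r_i\in[27,29]$ and $b_i\in[2,3]$. Condition (c) holds with $\mu=1$.

For $W=y^2+(z^1)^2+(z^2-38)^2$, the uncoupled dynamics give
$$\tfrac12\dot W=-\sigma y^2+(\sigma+r-38)yz^1-(z^1)^2-bz^2(z^2-38).$$
Since $|\sigma+r-38|\le2$, we get $\dot W\le3\cdot38^2-W$, which is (4). On a cubic lattice, Theorem 9 therefore gives exact output synchronization with $c=0$ and $\kappa=C(\log N)^{1/3}$. If only $\sigma_i$ varies, the differences $z_i-z_j$ also vanish exponentially.

**Example 15 (The initial states matter).** Take identical scalar nodes $f(y)=y-y^3$ on $\mathbb Z_L^d$, with $c=0$. Let $Q$ be a cube of side $\ell$, where $6d\kappa\le\ell\le L/2$. Let $S$ be the set of nodes attaining $y_Q=\min_Qy_i$.

A lattice line of $Q$ contributes at least $-2\kappa$ to $\sum_Su_i$ if it lies entirely in $S$, and at least $0$ otherwise. At most $d|S|/\ell$ lines lie entirely in $S$. Hence
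$$\dot y_Q\ge f(y_Q)-2d\kappa/\ell\ge f(y_Q)-1/3.$$
Since $f(1/2)=3/8$, a cube that starts above $1/2$ stays above $1/2$. The symmetric statement holds below $-1/2$.

Synchronization from *all* initial states therefore needs a gain of order $N^{1/d}$ when $c=0$. If the initial states are uniform on $[-1,1]$, cubes of both kinds occur with high probability when $\kappa$ is a small multiple of $(\log N)^{1/d}$. So Theorem 9 is optimal even for identical nodes.

**Example 16 (Stronger links can delay synchronization).** Let $m=n=2$ and $c=0$. Take $f(y)=(0,(y^1)^2)$, cut off to zero outside a large ball. Let $y_i^1(0)$ be uniform on $[-1,1]$ and $y_i^2(0)=0$. On $\mathbb Z_L^d$ with $d\ge3$ and $L$ even, suppose that
$$C(\log N)^{1/d}\le\kappa\le\sqrt L/C.$$
By Theorem 9, the network is synchronized by time $1$ with probability at least $1-1/N$. Now double the weight of every edge inside the half $H=\{0\le i_1<L/2\}$. We claim that, with probability tending to one, the network is no longer synchronized at time $1$.

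Let $p(\tau)$ be the first component on the original lattice with unit gain, and put $\varphi(\tau)=\mathbb Ep_i(\tau)^2$. This function is nonincreasing and $4d$-Lipschitz, with $\varphi(0)=1/3$. By Theorem 9, $\varphi(\kappa)\le2/N$.

In the modified network, compare $y^1(t)$ with $p(2\kappa t)$ on $H$ and with $p(\kappa t)$ on $H^c$. By (6), the $1$-norm of each difference grows only through the $2L^{d-1}$ interface edges, at rate $O(\kappa L^{d-1})$. The net flux of $y^2$ through the interface has the same bound. Thus the averages of $y^2(1)$ over $H^c$ and $H$ differ by $X+O(\kappa/L)$, where
$$X=\int_0^1\Big[\operatorname{avg}_{H^c}p(\kappa t)^2-\operatorname{avg}_Hp(2\kappa t)^2\Big]dt.$$
For large $N$,
$$\mathbb EX=\frac1{2\kappa}\int_0^\kappa[\varphi(\tau)-\varphi(\tau+\kappa)]\,d\tau\ge\frac{c_1}{\kappa},$$
with $c_1>0$ depending only on $d$. The flow of $p$ is a contraction in the $2$-norm, so Gaussian concentration gives $X-\mathbb EX=O(N^{-1/2})$ in probability. In the stated range, $c_1/\kappa$ dominates both errors, which proves the claim.

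## VII. Conclusions

For independent random nodes on periodic lattices of dimension at least three, the gain needed for exact synchronization has order $(\log N)^{1/d}$, rather than the worst-case order $N^{1/d}$. The sufficient condition allows chaotic nodes and output coupling with contracting internal dynamics. For regular laws, the same method covers all vertex-transitive graphs.

Our upper and lower bounds do not match in dimensions one and two. We have not treated noise, delays, or general nonlinear nodes on graphs with large-scale inhomogeneity. Example 16 shows that the last case behaves differently.

## Appendix

**Lemma 17 (Locality).** *Let $G=\mathbb Z_L^d$, $c\le\kappa$, $1\le r\le D$ and $R\ge r$. Suppose the data of two solutions agree within distance $2R$ of a node $o$. Then for $t\le t_0$,*
$$\frac1{v(r)}\sum_{\operatorname{dist}(i,o)\le r}|x_i(t)-x_i'(t)|\le\frac{C\kappa t}{\sqrt{rR}}.$$

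*Proof.* Let $w=x-x'$ and $p=2d$. Define
$$\chi_i=\min\{1,(2-\operatorname{dist}(i,o)/R)_+\},\qquad U=\sum_{i,h}(\chi_iw_i^h)^p.$$
Then $U(0)=0$, and the node dynamics contribute at most $CU$ to $\dot U$.

Put $\psi(a)=a^{p-1}$, which is increasing. Label an edge so that $\chi_i\ge\chi_j$. Its contribution to $\dot U/p$ in component $h\le m$ is
$$(q_{ij}^h-q_{ij}'^h)\Big[\chi_j^p\big(\psi(w_i^h)-\psi(w_j^h)\big)+(\chi_i^p-\chi_j^p)\psi(w_i^h)\Big].$$
The first part is nonpositive by (6). For the second, note that $|q_{ij}|,|q'_{ij}|\le C\kappa$ and $\chi_i^p-\chi_j^p\le p\chi_i^{p-1}/R$. It is therefore at most $C\kappa R^{-1}|\chi_iw_i^h|^{p-1}$.

At most $CR^d$ nodes have $\chi_i>0$, so Hölder's inequality gives
$$\dot U\le CU+C\kappa R^{-1/2}U^{1-1/p}.$$
Apply Gronwall's inequality to $(U+\epsilon)^{1/p}$ and let $\epsilon\to0$. This gives $U^{1/p}\le C\kappa tR^{-1/2}$. The average in the statement is at most $(U/v(r))^{1/p}$, and $v(r)\ge r^d/C$. ∎

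**Lemma 18.** *The members of $\mathcal H$ are observables, with uniform constants. For $0<\varepsilon<1$, the family $\mathcal H$ has a $C\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-2/3})$ elements.*

*Proof.* By Assumption 1(c), two internal trajectories satisfy
$$|\zeta(T)-\zeta'(T)|\le C\exp(-\mu T)|\zeta(0)-\zeta'(0)|+C\sup_K|g-g'|+C\sup|s-s'|.$$
This proves the first claim.

Let $T_\varepsilon=\mu^{-1}\log(2/\varepsilon)$. By the same inequality, keeping only the last $T_\varepsilon$ time units of the path $s$ changes $\Psi$ by at most $C\varepsilon$. Rounding its duration down to a multiple of $\varepsilon$ also changes $\Psi$ by at most $C\varepsilon$.

Now take two paths of equal duration that agree within $\varepsilon$ at the endpoints and at all multiples of $\sqrt\varepsilon$. Their derivatives are Lipschitz, so they agree within $C\varepsilon$ everywhere. The number of classes needed is thus at most
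$$(C/\varepsilon)^{C(1+T_\varepsilon/\sqrt\varepsilon)}\le\exp(C\varepsilon^{-2/3}).\qquad∎$$

**Lemma 19.** *Let Assumption 1 hold with $m=n$, on any connected graph. Then*
$$\mathbb E\sup_{s\in K}\|(f_i(s))_i\|_*\le Cb_G.$$
*If the law is regular, $t\le t_0$ and $\mathbb Ee(t)=0$, then also $\mathbb E\|e(t)\|_*\le Cb_G$.*

*Proof.* We argue for one component at a time. Subtracting $\mathbb Ef_i(s)$ does not change the cut norm. By symmetrization, it suffices to bound $\mathbb E\sup_s\|(\xi_if_i^h(s))_i\|_*$ with the $f_i$ fixed.

The contraction principle and Kahane's inequality [18, Thms. 4.4 and 4.7] give, for every fixed real array $\alpha$,
$$\big(\mathbb E\|(\xi_i\alpha_i)_i\|_*^{2n}\big)^{1/2n}\le C\|\alpha\|_\infty b_G.$$
Approximate $s$ by successive dyadic grids of $K$. Level $j$ produces at most $C2^{jn}$ increments $\alpha$, each with $\|\alpha\|_\infty\le C2^{-j}$. The expected maximum at that level is at most $C2^{j/2}2^{-j}b_G$. Summing over $j$ proves the first claim.

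For the second, write $\|\phi\|_*=\max_{a\in\mathcal T}a^{\mathsf T}\phi$, where $\mathcal T$ is the set of vectors $\pm1_S^\circ/|\partial S|$. Let $\mathsf g$ be a standard Gaussian vector. The theorem of Bednorz and Latała [19, Thm. 1.1] gives $\mathcal T\subset\mathcal T_1+\mathcal T_2$ with
$$\sup_{a\in\mathcal T_1}\|a\|_1\le Cb_G,\qquad \mathbb E\sup_{a\in\mathcal T_2}a^{\mathsf T}\mathsf g\le Cb_G.$$
Since $\|e(t)\|_\infty\le C$, the set $\mathcal T_1$ contributes at most $Cb_G$.

By Lemma 4 and Gaussian concentration, the centred process $a\mapsto a^{\mathsf T}e^h(t)$ has subgaussian increments with constant $C\|a-a'\|_2$. Talagrand's comparison inequality [20, Cor. 8.6.3] bounds the expected supremum of such a process over $\mathcal T_2$ by $C\,\mathbb E\sup_{a\in\mathcal T_2}a^{\mathsf T}\mathsf g$. This is at most $Cb_G$, which completes the proof. ∎
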